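# Sharp Approximation Thresholds for Inverse Linear Semidefinite and Conic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the inverse linear semidefinite programming problem can be approximated in polynomial time when both the objective and the right-hand side are adjustable. Let $\mathcal A$ be the constraint operator and $n$ the matrix order. Suppose that an adjustment of size $t$ makes the given point optimal, with a multiplier of spectral norm at most a given number $R$. One convex program and a spectral rounding then yield an adjustment of size at most $3t+2(\sqrt n\|\mathcal A\|R)^{1/3}t^{2/3}$, up to any additive accuracy. Unless P = NP, this bound is optimal up to an absolute constant, and no approximation ratio $2^{\mathrm{poly}(n)}$ is attainable. We then treat products of any fixed proper semialgebraic cone defined over the rationals, with normalized data and bounded multipliers. Each such cone has a rational threshold $\theta$: up to polynomial factors, adjustment $t^\theta$ is attainable in randomized polynomial time, and every exponent in $(\theta,1]$ is NP-hard. The threshold equals $1$ for polyhedral cones and lies in $[1/2,2/3]$ for all others. Every rational number in $(1/2,2/3]$ occurs.

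*Keywords:* Inverse semidefinite programming; inverse conic programming; complementarity constraints; hardness of approximation; semialgebraic cones.

## 1. Introduction

Let $\mathcal A:\mathbb R^m\to S^n$ be a linear operator with values in the space of real symmetric $n\times n$ matrices. The forward problem of this paper is

$$\mathrm{LSDP}(c,\mathcal A,B)\qquad \min_x\ c^Tx\quad\text{s.t.}\quad B-\mathcal Ax\in S^n_+. \tag{1}$$

A point $x^0$ and estimates $c^0,B^0$ are given. The inverse problem of Wu *et al.* (2016) asks for the nearest data that make $x^0$ optimal:

$$\mathrm{OPT}:=\inf\big\{(\|c-c^0\|^2+\|B-B^0\|^2)^{1/2}\ :\ x^0\text{ solves }\mathrm{LSDP}(c,\mathcal A,B)\big\}. \tag{2}$$

We call the quantity being minimized the *adjustment*. Wu *et al.* minimize half of its square. With $S:=B^0-\mathcal Ax^0$, the optimality conditions of (1) turn (2) into

$$\begin{aligned}(\mathrm P)\qquad \min_{\Omega,Z}\ \ &\eta(\Omega,Z):=\big(\|\mathcal A^*\Omega+c^0\|^2+\|Z-S\|^2\big)^{1/2}\\ \text{s.t.}\ \ &\Omega\in S^n_+,\quad Z\in S^n_+,\quad\langle\Omega,Z\rangle=0.\end{aligned} \tag{3}$$

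If only the objective is adjusted, inverse linear and conic problems are convex; see Zhang and Liu (1996), Ahuja and Orlin (2001), Iyengar and Kang (2005) and the survey by Chan *et al.* (2021). Adjusting $B$ brings in a semidefinite complementarity constraint (Ding *et al.*, 2014). Wu *et al.* (2016) handle it by a penalty and sequential convex programming, and Hou *et al.* (2026) by an augmented Lagrangian. Wang *et al.* (2014) study a second-order cone analogue. These are local methods, and the adjustment they return is not bounded in terms of OPT.

Global guarantees are known for the projection onto the feasible set of (P), which is the case where $\mathcal A^*$ is an isometry. Hou *et al.* (2026) prove that this case is NP-hard and approximate the squared distance within the factor $2$. Ding (2026) improves the factor to $1.189$. These guarantees do not cover the usual situation $m<n(n+1)/2$, in which $\mathcal A^*$ has a kernel.

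In this paper we determine the best guarantee for a general operator. Let $(\Omega,Z)$ be any feasible pair whose multiplier $\Omega$ lies in a prescribed ball, and put $t=\eta(\Omega,Z)$ and $\Lambda=\sqrt n\|\mathcal A\|\|\Omega\|_2$. A single convex program, followed by rounding, gives adjustment at most

$$3t+2\Lambda^{1/3}t^{2/3}$$

up to any additive accuracy (Theorem 3.1). Neither strict complementarity nor nondegeneracy is assumed. It is NP-hard to improve this bound by more than an absolute constant (Theorem 3.2). In particular, unless P = NP, the constant ratios known for the projection have no counterpart for (P), even with $2^{\mathrm{poly}(n)}$ in place of a constant.

The exponent $2/3$ comes from the curvature of the cone. Rotating a slack of size $\tau^2$ through an angle $\tau$ costs $\tau^3$. The average of two multipliers rotated in opposite directions has a new eigenvalue of order $\tau^2$, and restoring complementarity costs $\tau^2$.

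We show that an exact threshold exists in general. Fix a proper semialgebraic cone $K$ defined over $\mathbb Q$, and consider inverse problems over $K\times\dots\times K$ with normalized data and bounded multipliers. Up to polynomial factors, the best attainable exponent is a rational number $\theta(K)$ defined by the geometry of $K$ (Theorem 4.1). It is $1$ if $K$ is polyhedral and lies in $[1/2,2/3]$ otherwise (Theorem 5.1).

Several ideas are borrowed. Fitting a complementary pair in an eigenbasis is used by Hou *et al.* (2026). The general bound $1/2$ is a conic form of the theorem of Brøndsted and Rockafellar (1965). Converting the gap of a relaxation into a hardness gadget follows the paradigm of Raghavendra (2008), although we need no conjecture beyond P ≠ NP. Decoding labels of large weight is standard for promise constraint satisfaction problems (Austrin *et al.*, 2017).

Section 2 collects the tools. Section 3 treats the semidefinite problem. Section 4 proves the threshold theorem for semialgebraic cones, Sec. 5 evaluates the threshold, and Sec. 6 concludes.

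We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the induced norm of an operator, and $\|\cdot\|_2$ for the spectral norm of a matrix. The dual of a cone $K$ is $K^*$, and $\Pi_K$ is the metric projection onto $K$. A closed convex cone is *proper* if it is pointed and has interior points. Running times refer to the Turing model.

## 2. Preliminaries

For a closed convex cone $K$ in a Euclidean space, define

$$\mathcal F(K):=\{(\omega,z)\in K^*\times K:\langle\omega,z\rangle=0\},\qquad \rho(\omega,s):=\operatorname{dist}\big((\omega,s),\mathcal F(K)\big).$$

The function $\rho$ is positively homogeneous and 1-Lipschitz. Problems (1)–(3) make sense with $K$ in place of $S^n_+$ and with $\mathcal F(K)$ as the feasible set of (P). The first lemma, a standard penalty argument, shows that the reformulation needs no constraint qualification.

**Lemma 2.1.** *If $(\Omega,Z)\in\mathcal F(K)$, then $x^0$ is optimal for the data $c=-\mathcal A^*\Omega$, $B=\mathcal Ax^0+Z$, whose adjustment is $\eta(\Omega,Z)$. Moreover, $\mathrm{OPT}=\inf_{\mathcal F(K)}\eta$.*

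**Proof.** For these data, every feasible $x$ satisfies $c^T(x-x^0)=\langle\Omega,B-\mathcal Ax\rangle\ge0$.

Conversely, let $x^0$ be optimal for some $(c,B)$, and let $x^k$ minimize

$$c^T(x-x^0)+\tfrac12\|x-x^0\|^2+\tfrac k2\operatorname{dist}(B-\mathcal Ax,K)^2 .$$

The minimum is at most $0$. Hence $\{x^k\}$ is bounded, and every limit point $\bar x$ is feasible with $c^T(\bar x-x^0)+\frac12\|\bar x-x^0\|^2\le0$. Thus $x^k\to x^0$.

Put $Z^k=\Pi_K(B-\mathcal Ax^k)$ and $\Omega^k=k(Z^k-B+\mathcal Ax^k)$. Then $(\Omega^k,Z^k)\in\mathcal F(K)$ and $c+x^k-x^0+\mathcal A^*\Omega^k=0$. So $\eta(\Omega^k,Z^k)$ tends to the adjustment of $(c,B)$. □

The next lemma concerns the natural residual $r(\omega,s):=\omega-\Pi_{K^*}(\omega-s)$. For $K=S^n_+$, its first assertion is the factor-two estimate of Hou *et al.* (2026).

**Lemma 2.2.** *We have $\|r(\omega,s)\|\le\rho(\omega,s)\le\sqrt2\|r(\omega,s)\|$. If $\omega\in K^*$ and $s\in K$, then $\|r(\omega,s)\|^2\le\langle\omega,s\rangle$.*

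**Proof.** Write $r=r(\omega,s)$. Moreau's decomposition gives $(\omega',z'):=(\omega-r,s-r)\in\mathcal F(K)$, so $\rho\le\sqrt2\|r\|$.

We have $2r=(\omega+s)-(2\Pi_{K^*}-\mathrm{Id})(\omega-s)$, and $2\Pi_{K^*}-\mathrm{Id}$ is nonexpansive. By the parallelogram law, $r$ is 1-Lipschitz in $(\omega,s)$. It vanishes on $\mathcal F(K)$, so $\|r\|\le\rho$.

The last assertion follows from the identity $\langle\omega,s\rangle=\|r\|^2+\langle\omega',s\rangle+\langle\omega,z'\rangle$. □

Our reductions start from two consequences of the PCP theorem (Arora *et al.*, 1998). Part (a) is from Feige (1998), and part (b) follows from Raz (1998).

**Lemma 2.3.**

(a) *Consider 3-CNF formulas in which each variable occurs in exactly five clauses. For some $\zeta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta_0$ of the clauses.*

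(b) *For every $\zeta>0$ there is a finite set $\Gamma$ for which the following problem is NP-hard. Given a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Gamma\to\Gamma$ for each edge, distinguish the case where some labeling $\ell:U\cup V\to\Gamma$ satisfies $\pi_{uv}(\ell(u))=\ell(v)$ on all edges from the case where every labeling does so on at most a fraction $\zeta$ of them.*

We also use the following facts on semialgebraic sets; see Basu *et al.* (2006).

- Sets and functions defined by first-order formulas over the reals are semialgebraic. Every semialgebraic set is a finite union of connected $C^2$ manifolds.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function on $(0,1]$ is asymptotic at $0$ to $bt^\theta$, with $b>0$ and $\theta$ rational.
- For a fixed formula over $\mathbb Q$ with rational parameters, one can in polynomial time decide solvability, find an algebraic solution, and approximate it to a prescribed number of bits.

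The last lemma is a special case of the theorem of Wongkew (1993).

**Lemma 2.4.** *Let $V$ be the zero set of a nonzero polynomial on $\mathbb R^d$. For $0<\varepsilon\le1$, the points of a fixed cube within distance $\varepsilon$ of $V$ have volume $O(\varepsilon)$. The constant depends only on the cube and the degree.*

## 3. A Convex Program Approach to the Inverse Semidefinite Problem and Its Optimality

In this section $K=S^n_+$ and $\mathcal F=\mathcal F(S^n_+)$. The method rests on the linear function $\Omega\mapsto\langle S^2,\Omega\rangle$. The following lemma shows that this function is small on good feasible pairs, and that any positive semidefinite matrix on which it is small can be rounded.

**Lemma 3.1.** *Let $S\in S^n$ and $a>0$.*

(a) *If $(\Omega,Z)\in\mathcal F$, then $\langle S^2,\Omega\rangle\le\|\Omega\|_2\|Z-S\|^2$.*

(b) *Let $\bar\Omega=\sum_j\lambda_jp_jp_j^T$ be an eigenvalue decomposition of $\bar\Omega\in S^n_+$. Put*

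$$P=\sum_{j:\ a\lambda_j>\sqrt2\|Sp_j\|}p_jp_j^T,\qquad Q=I-P,\qquad \hat\Omega=P\bar\Omega P,\qquad \hat Z=\Pi_{S^n_+}(QSQ). \tag{4}$$

*Then $(\hat\Omega,\hat Z)\in\mathcal F$ and*

$$\big(a^2\|\hat\Omega-\bar\Omega\|^2+\|\hat Z-S\|^2\big)^{1/2}\le\operatorname{dist}(S,S^n_+)+\big(2a\sqrt n\,\langle S^2,\bar\Omega\rangle\big)^{1/3}. \tag{5}$$

**Proof.** (a) Since $Z\Omega^{1/2}=0$, we have $\langle S^2,\Omega\rangle=\|(S-Z)\Omega^{1/2}\|^2\le\|\Omega\|_2\|S-Z\|^2$.

(b) The matrices $\hat\Omega$ and $\hat Z$ are positive semidefinite and have orthogonal ranges. Put $\sigma_j=\|Sp_j\|$. We have

$$\|S-QSQ\|^2=\|PS\|^2+\|QSP\|^2\le2\|SP\|^2 .$$

The choice of $P$ and Hölder's inequality therefore give

$$\begin{aligned}a^2\|\hat\Omega-\bar\Omega\|^2+\|S-QSQ\|^2&\le\sum_j\min\{a^2\lambda_j^2,\,2\sigma_j^2\}\le\sum_j(2a\lambda_j\sigma_j^2)^{2/3}\\&\le n^{1/3}\big(2a\langle S^2,\bar\Omega\rangle\big)^{2/3}.\end{aligned}$$

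Also $\|\hat Z-QSQ\|\le\|Q\,\Pi_{S^n_+}(S)\,Q-QSQ\|\le\operatorname{dist}(S,S^n_+)$. The triangle inequality yields (5). □

**Algorithm 1 (Convex program with spectral rounding).**

**Step 0.** Choose positive numbers $a\ge\|\mathcal A\|$, $R$ and $\varepsilon$.

**Step 1.** Find a feasible point $\bar\Omega$, optimal to within $\varepsilon^3/4$, of the convex program

$$\min_\Omega\ \psi(\Omega):=\|\mathcal A^*\Omega+c^0\|^3+2a\sqrt n\,\langle S^2,\Omega\rangle\quad\text{s.t.}\quad0\preceq\Omega\preceq RI. \tag{6}$$

**Step 2.** Return the pair $(\hat\Omega,\hat Z)$ defined by (4).

**Theorem 3.1.** *The output of Algorithm 1 lies in $\mathcal F$. For every $(\Omega,Z)\in\mathcal F$ with $\|\Omega\|_2\le R$, it satisfies*

$$\eta(\hat\Omega,\hat Z)\le3t+2\Lambda^{1/3}t^{2/3}+\varepsilon,\qquad\text{where }\ t=\eta(\Omega,Z),\quad\Lambda=a\sqrt n\,\|\Omega\|_2. \tag{7}$$

*For rational input, a rational pair in $\mathcal F$ with this property can be computed in time polynomial in the bit length of $(\mathcal A,c^0,S,a,R,\varepsilon)$.*

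**Proof.** By (5) and the inequality $u+v\le(4u^3+4v^3)^{1/3}$ for $u,v\ge0$,

$$\begin{aligned}\eta(\hat\Omega,\hat Z)&\le\|\mathcal A^*\bar\Omega+c^0\|+\operatorname{dist}(S,S^n_+)+\big(2a\sqrt n\langle S^2,\bar\Omega\rangle\big)^{1/3}\\&\le t+\big(4\psi(\bar\Omega)\big)^{1/3}.\end{aligned}$$

Lemma 3.1(a) gives $\psi(\Omega)\le t^3+2\Lambda t^2$. Hence $4\psi(\bar\Omega)\le4t^3+8\Lambda t^2+\varepsilon^3$, and (7) follows from the subadditivity of the cube root.

For the last assertion we run the steps with a smaller tolerance. The feasible set of (6) contains the ball of radius $R/2$ about $RI/2$. So the ellipsoid method finds a rational feasible $\bar\Omega$ of the required accuracy in polynomial time (Grötschel *et al.*, 1988).

Compute an approximate eigenbasis of $\bar\Omega$, factor it into Householder reflections, and round their vectors. This gives a rational, exactly orthogonal matrix in whose basis $\bar\Omega$ is diagonal up to any prescribed error. Delete the off-diagonal entries in this basis. The matrices $P$, $Q$ and $\hat\Omega$ can now be computed exactly. Finally, replace $\hat Z$ by a nearby rational positive semidefinite matrix with range in that of $Q$.

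These changes preserve membership in $\mathcal F$. Polynomially many bits make their effect on $\psi$ and $\eta$ smaller than the tolerance. □

The radius $R$ enters only the running time and the set of competitors, and it can often be read off from the data. Suppose that $\mathcal A\bar x\succeq I$ for some $\bar x$, which amounts to Slater's condition for every $B$. Then

$$\operatorname{tr}\Omega\le\bar x^T\mathcal A^*\Omega\le\|\bar x\|\big(\|c^0\|+\eta(\Omega,Z)\big).$$

Since $(0,0)\in\mathcal F$, an optimal pair exists and is covered by any $R\ge\|\bar x\|(2\|c^0\|+\|S\|)$. Thus (7) holds with $t=\mathrm{OPT}$.

We now show that (7) has the right order at every scale.

**Theorem 3.2.** *There is an absolute rational constant $\kappa>0$ with the following property. Given a formula as in Lemma 2.3(a) and a rational $\tau\in(0,1]$, one can construct in polynomial time an instance of* (P) *such that:*

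(a) *if the formula is satisfiable, some $(\Omega,Z)\in\mathcal F$ has $\|\Omega\|_2\le2$, $\Omega+Z\succ0$ and $\eta(\Omega,Z)\le2\sqrt n\,\tau^3$;*

(b) *if every assignment violates at least a fraction $\zeta_0$ of the clauses, then $\mathrm{OPT}\ge\kappa\sqrt n\,\tau^2$.*

*The order $n$ depends only on the formula, the singular values of $\mathcal A$ lie in $[1/2,1]$, the point $x^0$ is feasible for $B^0$, and Slater's condition holds for every $B$.*

**Proof.** Encode truth values by $\pm1$. For each clause, with literals $l_1,l_2,l_3$, introduce two new variables $y',y''$ and the equation

$$l_1+l_2+l_3-y'-y''=1. \tag{8}$$

Let $y\in\mathbb R^N$ collect all variables. The system (8) always has real solutions, and it has a solution in $\{\pm1\}^N$ if the formula is satisfiable.

In case (b), take any real solution $y$ and round it to signs. For a violated clause, the left side of (8) becomes at most $-1$. One of its five variables therefore satisfies

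$$\big||y_i|-1\big|\ge2/5. \tag{9}$$

There are at least $N/3$ clauses, and each variable occurs in at most five equations. So (9) holds for at least $\zeta_0N/15$ indices $i$.

Put $n=2N$ and

$$W(y_i)=\begin{bmatrix}1&\tau y_i\\\tau y_i&\tau^2\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&\tau^2\end{bmatrix},\qquad S=\operatorname{Diag}(E,\dots,E).$$

The matrices $\operatorname{Diag}(W(y_1),\dots,W(y_N))$, with $y$ solving (8), form an affine subspace $L=W^0+L_0$ of $S^n$, where $W^0$ is rational. Let $A_1,\dots,A_m$ be a rational orthogonal basis of $L_0^\perp$ with norms in $[1/2,1]$. Define

$$\mathcal Ax=\sum_ix_iA_i,\qquad c^0=-\mathcal A^*W^0,\qquad x^0=0,\qquad B^0=S.$$

Then $\mathcal A^*\Omega+c^0$ vanishes on $L$, and $\|\mathcal A^*\Omega+c^0\|\ge\frac12\operatorname{dist}(\Omega,L)$ for all $\Omega$. Matrices in $L_0$ have zero diagonal. Hence $I$ is in the range of $\mathcal A$, which gives Slater's condition.

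(a) Let $y\in\{\pm1\}^N$ solve (8). Let $\Omega$ and $Z$ be block diagonal with blocks

$$W(y_i)\qquad\text{and}\qquad\tau^2\begin{bmatrix}\tau^2&-\tau y_i\\-\tau y_i&1\end{bmatrix}.$$

These blocks are positive semidefinite, have rank one and are orthogonal. Moreover $\Omega\in L$, $\|\Omega\|_2=1+\tau^2$ and $\|Z-S\|^2=N\tau^4(\tau^4+2\tau^2)\le3N\tau^6$.

(b) Let $(\Omega,Z)\in\mathcal F$, not necessarily block diagonal. Let $W\in L$ be nearest to $\Omega$, with associated solution $y$. Then $\rho(W,S)\le2\eta(\Omega,Z)$. The residual $r(W,S)$ is block diagonal, so Lemma 2.2 gives

$$4\eta(\Omega,Z)^2\ge\sum_i\|r(W(y_i),E)\|^2\ge\frac12\sum_i\rho(W(y_i),E)^2 .$$

In a pair from $\mathcal F(S^2_+)$, either the second matrix is zero or the first is singular. The distance from $E$ to zero is $\tau^2$. The distance from $W(y_i)$ to the singular matrices is

$$\frac{|\det W(y_i)|}{\|W(y_i)\|_2}\ge\frac{\tau^2|1-y_i^2|}{1+|y_i|}=\tau^2\big||y_i|-1\big|.$$

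Thus $\rho(W(y_i),E)\ge2\tau^2/5$ whenever (9) holds. We obtain $\eta(\Omega,Z)^2\ge\zeta_0n\tau^4/1500$, and Lemma 2.1 finishes the proof. □

**Corollary 3.1.** *Fix $k\ge1$ and $\gamma>0$, and assume* P ≠ NP. *No polynomial-time algorithm approximates* OPT *within the factor $2^{n^k}$. Even for $a=1$ and $R=2$, no polynomial-time algorithm has the guarantee of Theorem 3.1 with the right side of* (7) *replaced by*

$$2^{n^k}t+\frac\kappa4\Lambda^{1/3}t^{2/3}+\varepsilon\qquad\text{or by}\qquad2^{n^k}t^{2/3+\gamma}+\varepsilon .$$

**Proof.** The pair in Theorem 3.2(a) has $\Lambda^{1/3}t^{2/3}\le2\sqrt n\,\tau^2$. Take $\varepsilon=\kappa\tau^2/4$ and $\tau=2^{-n^l}$ with a sufficiently large constant $l$. Then $4^{n^k}t$ and both displayed quantities are smaller than $\kappa\sqrt n\,\tau^2$. Each of the algorithms would therefore distinguish the cases (a) and (b). □

## 4. The Threshold Exponent of a Semialgebraic Cone

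Throughout the rest of the paper, $K\subset\mathbb R^d$ is a fixed proper convex cone defined by a first-order formula over $\mathbb Q$. Constants, including those in $O(\cdot)$, may depend on $K$. We consider (P) over $K^N$ and write $\Omega=(\omega_i)$, $Z=(z_i)$ and $S=(s_i)$, with $N$ blocks in $\mathbb R^d$.

**Definition 4.1.** An instance is *normalized* if its data are rational, $\|\mathcal A\|\le1$, and $\|s_i\|\le1$ for all $i$. It is *$t$-repairable* if some $(\Omega,Z)\in\mathcal F(K^N)$ has $\eta(\Omega,Z)\le t$ and $\|\omega_i\|\le1$ for all $i$.

The input of the problem $\mathrm{GAP}(K,\vartheta,k)$ is a normalized instance and a rational $t\in(0,1/2]$. The task is to distinguish $t$-repairable instances from instances with $\mathrm{OPT}>(N+m)^kt^\vartheta$.

The threshold measures how far from complementarity an average of nearly complementary multipliers can be. Let $\Delta$ be the set of probability vectors $p=(p_0,\dots,p_d)$. For $\varepsilon,t\in(0,1]$, define

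$$G(\varepsilon,t):=\sup_{p,\,s,\,w_0,\dots,w_d}\ \ \min_{q\in\Delta,\ \|q-p\|_1\le\varepsilon}\ \rho\Big(\sum_jq_jw_j,\ s\Big), \tag{10}$$

where the supremum is over $p\in\Delta$, $\|s\|\le1$ and $\|w_j\|\le2$ with $\rho(w_j,s)\le t$ for all $j$. The inner minimum discards violations that occur only on thin sets of weights. An algorithm can avoid those by sampling.

To bound $G$ from above, let $(\omega_j,z_j)\in\mathcal F(K)$ be nearest to $(w_j,s)$, and put $\omega=\sum_jp_j\omega_j$. For all $j$ and $l$,

$$\|\omega_j\|\le3,\qquad\|z_j-z_l\|\le2t,\qquad\rho\Big(\sum_jp_jw_j,\ s\Big)\le\rho(\omega,z_l)+2t. \tag{11}$$

**Lemma 4.1.** *The limit*

$$\theta(K):=\lim_{\varepsilon\downarrow0}\ \lim_{t\downarrow0}\ \frac{\log G(\varepsilon,t)}{\log t}$$

*exists and is a rational number in $[1/2,1]$. Writing $\theta=\theta(K)$, there are positive rational constants $M_0,M_1,\varepsilon_0,b_0$ such that*

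$$G(\varepsilon,t)\le M_0\,\varepsilon^{-M_1}t^\theta\quad\text{for all }\varepsilon,t\in(0,1], \tag{12}$$

$$G(\varepsilon_0,t)\ge b_0t^\theta\quad\text{for all small }t>0. \tag{13}$$

**Proof.** By (11), $\langle\omega,z_0\rangle=\sum_jp_j\langle\omega_j,z_0-z_j\rangle\le6t$. Lemma 2.2 then gives $G(\varepsilon,t)=O(\sqrt t)$. Taking $s=0$ and all $w_j=-te$, for a unit vector $e\in K^*$, gives $G(\varepsilon,t)\ge t\operatorname{dist}(-e,K^*)>0$.

The function $G$ is semialgebraic. Hence, for each $\varepsilon$, it is asymptotic as $t\downarrow0$ to a positive multiple of $t^{\theta_\varepsilon}$, with $\theta_\varepsilon\in\mathbb Q\cap[1/2,1]$. Since $G$ is nonincreasing in $\varepsilon$, the exponent $\theta_\varepsilon$ is nondecreasing in $\varepsilon$.

Let $f(\varepsilon,t,g)$ be a nonzero polynomial that vanishes on the graph of $G$. For all but finitely many $\varepsilon$, the polynomial $f(\varepsilon,\cdot,\cdot)$ is nonzero. Two of its monomials $t^ig^j$ and $t^{i'}g^{j'}$ must then have the same order along $g=G(\varepsilon,t)$, so $\theta_\varepsilon=(i'-i)/(j-j')$. Thus $\theta_\varepsilon$ takes finitely many values, and it equals its minimum $\theta$ for all small $\varepsilon$. This proves the first assertion and (13).

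The function $\varepsilon\mapsto\sup_{0<t\le1}t^{-\theta}G(\varepsilon,t)$ is finite, nonincreasing and semialgebraic. It therefore grows at most like a power of $1/\varepsilon$, which proves (12). □

The algorithm maintains a polytope $\mathcal C$ of candidate multipliers. It cuts $\mathcal C$ until each projection $\mathcal C_i$ onto the $i$th block lies, up to a small *relative* error, in the convex hull of nearly complementary points. Put

$$\mathcal N_i:=\{\omega:\|\omega\|\le2,\ \rho(\omega,s_i)\le2t\},\qquad t':=\frac t{dN},\qquad\varepsilon:=\frac1{MN^{d+1}},$$

where the integer constant $M$ is fixed in the proof below. The integer $D$ in Step 1 depends only on $d$.

**Algorithm 2 (Cutting by blockwise convex hulls).**

**Step 0.** Set $\mathcal C:=\{\Omega\in[-2,2]^{dN}:\|\mathcal A^*\Omega+c^0\|_\infty\le2t\}$.

**Step 1.** If $\mathcal C$ contains no translate of $[-t',t']^{dN}$, answer *no*. Otherwise find, for each $i$, a rational affine bijection $T_i$ with
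$$[-1,1]^d\subset T_i(\mathcal C_i)\subset[-D,D]^d .$$

**Step 2.** Divide $[-D,D]^d$ into closed cubes of side $\varepsilon$. Let $Q_i$ be the convex hull of the cubes that meet $T_i(\mathcal N_i)$.

**Step 3.** If $T_i(\mathcal C_i)\not\subset Q_i+[-\varepsilon,\varepsilon]^d$ for some $i$, add the constraint $T_i(\omega_i)\in Q_i$ to $\mathcal C$ and go to Step 1. Otherwise answer *yes*.

**Lemma 4.2.** *Algorithm 2 runs in polynomial time and answers yes on every $t$-repairable normalized instance.*

**Proof.** Let $(\Omega^*,Z^*)$ witness $t$-repairability. The ball of radius $t$ about $\Omega^*$ lies in the initial polytope, and the $i$th block of each of its points lies in $\mathcal N_i$. Since $Q_i\supset T_i(\mathcal N_i\cap\mathcal C_i)$, no cut removes a point of this ball. So the answer *no* is never given.

The test in Step 1 is a linear program. If it is passed, $\mathcal C_i$ contains a cube of side $2t'$, lies in $[-2,2]^d$, and has a separation oracle by linear programming. The maps $T_i$ are then obtained from weak Löwner–John ellipsoids (Grötschel *et al.*, 1988, Sec. 4.6). After enlarging $D$ by a constant factor, their coefficients can be rounded to $O(\log(1/t'))$ bits. Hence bit lengths do not grow from one iteration to the next.

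Step 2 decides polynomially many instances of a fixed formula and computes convex hulls in fixed dimension. Step 3 needs one linear program for each facet of $Q_i+[-\varepsilon,\varepsilon]^d$.

It remains to count the iterations. Suppose that a cut is caused by a point $y\in T_i(\mathcal C_i)$ outside $Q_i+[-\varepsilon,\varepsilon]^d$. Put $\lambda=\varepsilon/(D+1)$. The cube $(1-\lambda)y+\lambda[-1,1]^d$ lies in $T_i(\mathcal C_i)$ and misses $Q_i$. So the cut multiplies the volume of $\mathcal C_i$ by at most $1-(\lambda/D)^d$, and no other projection grows. As long as the algorithm continues, each volume lies between $(2t')^d$ and $4^d$. There are thus $O(N\varepsilon^{-d}\log(1/t'))$ iterations. □

We can now prove the main result of this section.

**Theorem 4.1.** *Let $K$ be a proper convex semialgebraic cone defined over $\mathbb Q$, and let $\theta=\theta(K)$.*

(a) *For some constant $k$, the problem $\mathrm{GAP}(K,\theta,k)$ is solvable in deterministic polynomial time. Given $t\in(0,1/2]$ and a $t$-repairable normalized instance, a pair in $\mathcal F(K^N)$ with algebraic entries and $\eta\le(N+m)^kt^\theta$ can be found in expected polynomial time.*

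(b) *If $\theta<\vartheta\le1$, then $\mathrm{GAP}(K,\vartheta,k)$ is NP-hard for every $k$.*

**Proof.** (a) By Lemma 4.2, it suffices to produce such a pair whenever Algorithm 2 answers *yes*. Put $\delta=G(\varepsilon,2t)$ and $E_i=\{\omega:\rho(\omega,s_i)\le\delta\}$. Distances after applying $T_i$ are measured in the maximum norm.

Let $y\in T_i(\mathcal C_i)$. By the stopping rule and Carathéodory's theorem, $y$ is within $2\varepsilon$ of a point $\sum_jp_jT_i(w_j)$ with $p\in\Delta$, $w_j\in\mathcal N_i$ and $T_i(w_j)\in[-D,D]^d$. By (10), there is $q\in\Delta$ with $\|q-p\|_1\le\varepsilon$ and $\sum_jq_jw_j\in E_i$. Hence $y$ is within $(D+2)\varepsilon$ of $T_i(E_i)$. If $y\notin T_i(E_i)$, it is within that distance of the boundary of $T_i(E_i)$.

By quantifier elimination, the inequality $\rho(\omega,s)\le\delta$ is a Boolean combination of sign conditions on a fixed list of polynomials in $(\omega,s,\delta)$. The boundary of $E_i$ lies in the zero set of the product of those that do not vanish identically in $\omega$ at the given $(s_i,\delta)$. This product has bounded degree, also after composition with $T_i^{-1}$. Place a cube of side $\varepsilon$ around each grid point and apply Lemma 2.4. We obtain

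$$\text{every translate of }\varepsilon\mathbb Z^d\text{ has }O(\varepsilon^{1-d})\text{ points in }T_i(\mathcal C_i)\setminus T_i(E_i). \tag{14}$$

Choose $y^1,\dots,y^N$ independently and uniformly from $[-1,1]^d\cap N\varepsilon\mathbb Z^d$. For each $i$, find by linear programming a point $\Omega^i\in\mathcal C$ whose $i$th block is $T_i^{-1}(y^i)$. Put

$$\Omega=\frac1N\sum_i\Omega^i\in\mathcal C .$$

Conditionally on all $y^l$ with $l\ne i$, the point $T_i(\omega_i)$ equals $y^i/N$ plus a constant. It is therefore uniform on at least $(N\varepsilon)^{-d}$ points of a translate of $\varepsilon\mathbb Z^d$, all lying in $T_i(\mathcal C_i)$. By (14), the probability that $\omega_i\notin E_i$ is $O(\varepsilon N^d)$. Fix $M$ so large that this is at most $1/(2N)$.

With probability at least $1/2$, we then have $\rho(\omega_i,s_i)\le\delta$ for all $i$. Repeat the sampling until this holds, and replace each $(\omega_i,s_i)$ by a nearest point of $\mathcal F(K)$. Both the test and the replacement involve only fixed formulas. By (12), the resulting pair satisfies

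$$\eta\le2\sqrt m\,t+\sqrt N\,\delta\le(N+m)^kt^\theta$$

for a suitable constant $k$.

(b) Let $t$ be small and rational. By (13), some configuration in (10) with $\varepsilon=\varepsilon_0$ has value at least $b_0t^\theta/2$. Such configurations are described by a fixed formula, so one can be found in time polynomial in the bit length of $t$.

Divide $s$ and the $w_j$ by $4$, and round each of them with error at most $t/4$. Since $\theta<1$, for small $t$ we obtain rational vectors $s,w_0,\dots,w_d$ of norm at most $3/4$, and some $p\in\Delta$, such that $\rho(w_j,s)\le t$ for all $j$ and

$$\rho\Big(\sum_jq_jw_j,\ s\Big)\ge\delta:=\frac{b_0t^\theta}{16}\qquad\text{whenever }q\in\Delta,\ \|q-p\|_1\le\varepsilon_0. \tag{15}$$

Put $\mu=\varepsilon_0/(d+1)$, and take an instance from Lemma 2.3(b) with $\zeta=\mu/5$. We use two kinds of blocks:

- a block $\omega_{v,a}$, with slack estimate $0$, for each $v\in U\cup V$ and $a\in\Gamma$;
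- a block $\omega_{u,h}$, with slack estimate $s$, for each $u\in U$ and each map $h:\Gamma\to\{0,\dots,d\}$.

Fix rational vectors $e\in K^*$ and $\bar z\in K$ with $\|e\|\le1$ and $\langle e,\bar z\rangle=1$. Write $y_{v,a}=\langle\omega_{v,a},\bar z\rangle$. Consider the following linear equations in $\Omega$, for all vertices $v$, edges $uv$, labels $a'$ and pairs $(u,h)$:

$$\sum_ay_{v,a}=1,\qquad\sum_{a:\ \pi_{uv}(a)=a'}y_{u,a}=y_{v,a'},\qquad\omega_{u,h}=\sum_ay_{u,a}\,w_{h(a)}. \tag{16}$$

The number $N$ of blocks and the number $m$ of scalar equations are polynomial and do not depend on $t$. Take $t=2^{-(N+m)}$; instances of bounded size can be solved directly. Let $\mathcal A^*\Omega+c^0$ be the residual of (16) divided by an integer $H\ge1$. We choose $H$ polynomial in $N+m$ and large enough that $\|\mathcal A\|\le1$.

Suppose that a labeling $\ell$ satisfies all edges. Put $\omega_{v,\ell(v)}=e$, and set the other $\omega_{v,a}$ and all $z_{v,a}$ to zero. Let $(\omega_{u,h},z_{u,h})\in\mathcal F(K)$ be nearest to $(w_{h(\ell(u))},s)$. Then $\eta^2\le Nt^2$, and all multiplier blocks have norm at most $1$. The instance is thus $Nt$-repairable.

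Conversely, suppose that some $(\Omega,Z)\in\mathcal F(K^N)$ has

$$\xi:=H\,\eta(\Omega,Z)<\min\{\delta/3,\ \mu/4\}.$$

All $y_{v,a}$ are nonnegative, and each equation in (16) holds with error at most $\xi$. Let $\bar y_v$ be the probability vector proportional to $y_v$. Then $\|\bar y_v-y_v\|_1\le\xi$.

We claim that every $u\in U$ has a label $a(u)$ with $\bar y_{u,a(u)}>\mu$. If not, order the labels and cut them into $d+1$ consecutive, possibly empty, groups whose cumulative masses lie in the intervals $(p_0+\dots+p_j-\mu,\ p_0+\dots+p_j]$. Let $h$ send each label to its group. The vector $q$ of group masses satisfies $\|q-p\|_1\le(d+1)\mu=\varepsilon_0$. By (15) and the last equation in (16),

$$\delta\le\Big\|\sum_jq_jw_j-\omega_{u,h}\Big\|+\|z_{u,h}-s\|\le3\xi ,$$

a contradiction. This proves the claim.

For each edge $uv$, the second equation in (16) now gives

$$y_{v,\pi_{uv}(a(u))}\ge\mu-2\xi\ge\mu/2 .$$

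Label each $u\in U$ by $a(u)$, and label each $v\in V$ at random according to $\bar y_v$. Every edge is satisfied with probability at least $\mu/4>\zeta$.

Hence, in the second case of Lemma 2.3(b), $\mathrm{OPT}\ge\min\{\delta/3,\mu/4\}/H$. Since $\vartheta>\theta$ and $t$ is exponentially small, this exceeds $(N+m)^k(Nt)^\vartheta$ for all large instances. □

## 5. Values of the Threshold Exponent

In this section we evaluate $\theta(K)$ for the standard cones and show that no value strictly between $2/3$ and $1$ occurs.

**Theorem 5.1.** *Let $K$ be as in Theorem 4.1.*

(a) *If $K$ is polyhedral, then $\theta(K)=1$.*

(b) *If $K$ is not polyhedral, then $1/2\le\theta(K)\le2/3$.*

(c) *For every $n\ge2$, $\theta(S^n_+)=2/3$.*

(d) *Let $d\ge3$, let $\alpha\in(1,2]$ be rational, and let $K=\{(\gamma,y)\in\mathbb R\times\mathbb R^{d-1}:\gamma\ge\|y\|_\alpha\}$. Then $\theta(K)=\alpha/(\alpha+1)$.*

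*In particular, the second-order cone has threshold $2/3$, and every rational number in $(1/2,2/3]$ is a threshold.*

**Proof.** For upper bounds on $G$ we use (11) and its notation. For lower bounds we use two points $w_0,w_1$, put $w_2=\dots=w_d=w_1$, and take $p=(\frac12,\frac12,0,\dots,0)$ and $\varepsilon=\frac12$. The points tested in (10) are then

$$w=\lambda w_0+(1-\lambda)w_1,\qquad\tfrac14\le\lambda\le\tfrac34. \tag{17}$$

The inner limit in Lemma 4.1 is nondecreasing in $\varepsilon$, so a lower bound on $G(\frac12,\cdot)$ gives an upper bound on $\theta(K)$. Below, $b$ denotes positive constants.

(a) Write $K=\{z:\langle a_l,z\rangle\ge0\text{ for all }l\}$ with finitely many $a_l$. Each $\omega_j$ is a nonnegative combination of the $a_l$ that are active at $z_j$. Let $\mathcal I$ be the union of these active sets. Then $\langle a_l,z_0\rangle=O(t)$ for $l\in\mathcal I$.

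By the error bound of Hoffman (1952), some $z\in K$ with $\|z-z_0\|=O(t)$ satisfies $\langle a_l,z\rangle=0$ for all $l\in\mathcal I$. Since $(\omega,z)\in\mathcal F(K)$, we get $G=O(t)$.

(b) A dense open subset of the boundary $\partial K$ is a finite union of connected $C^2$ hypersurfaces. On them the inner unit normal $\nu(z)$ satisfies $(\nu(z),z)\in\mathcal F(K)$. If $\nu$ were constant on each hypersurface, $\partial K$ would lie in finitely many supporting hyperplanes, and $K$ would be polyhedral. So there is a $C^1$ curve $z(\tau)$ in the smooth part of $\partial K$ with

$$\|\nu(z(\tau))-\nu(z(0))\|\ge b\tau\qquad\text{for small }\tau>0.$$

By scaling we may assume $\|z(0)\|=1$.

Since $\partial K$ is $C^2$ near $z(0)$, there are $r_0>0$ and a ball $\mathcal U$ about $z(0)$, of radius at most $1$, with the following property. For every $z\in\partial K\cap\mathcal U$, the cone $K$ contains the ball with center $z+r_0\nu(z)$ and radius $r_0$. For a unit vector $\nu'\in K^*$, the inequality $\langle\nu',z+r_0\nu(z)-r_0\nu'\rangle\ge0$ gives

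$$\langle\nu',z\rangle\ge\frac{r_0}2\|\nu'-\nu(z)\|^2. \tag{18}$$

Take $w_0=\nu(z(0))$, $w_1=\nu(z(\tau))$ and $s=\tau^2z(0)$. Then $\rho(w_j,s)=O(\tau^3)$. For $w$ as in (17) and $z\in\partial K\cap\mathcal U$, inequality (18) yields

$$\langle w,z\rangle\ge\frac{r_0}{16}\|w_0-w_1\|^2\ge b\tau^2 .$$

Now let $(\omega',\tau^2z)$ be any point of $\mathcal F(K)$. There are three cases.

- If $z\notin\mathcal U$, then $\|\tau^2z-s\|\ge b\tau^2$.
- If $z$ is interior to $K$, then $\omega'=0$, and $\|w-\omega'\|\ge1/2$ for small $\tau$.
- If $z\in\partial K\cap\mathcal U$, then $2\|w-\omega'\|\ge\langle w-\omega',z\rangle=\langle w,z\rangle\ge b\tau^2$.

Hence $\rho(w,s)\ge b\tau^2$. This gives $G(\frac12,t)\ge bt^{2/3}$ for small $t$, so $\theta(K)\le2/3$. The lower bound is part of Lemma 4.1.

(c) By (11) and Lemma 3.1(a), $\langle z_0^2,\omega\rangle=\sum_jp_j\langle z_0^2,\omega_j\rangle\le12t^2$. Lemma 3.1(b), with $S=z_0$ and $a=1$, gives $\rho(\omega,z_0)=O(t^{2/3})$. Together with (b), this proves (c).

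(d) Put $\beta=\alpha/(\alpha-1)$ and $J(y)=(\operatorname{sign}(y_l)|y_l|^{\alpha-1})_l$. The dual cone is the $\beta$-norm cone. The pairs in $\mathcal F(K)$ with both components nonzero are

$$\big(\lambda(1,-J(y)),\ \gamma(1,y)\big),\qquad\lambda,\gamma>0,\quad\|y\|_\alpha=1.$$

For the lower bound on $G$, let $y^0,y^1=(1,\pm\tau,0,\dots,0)$. Take

$$w_j=\big(1,-J(y^j/\|y^j\|_\alpha)\big),\qquad s=\tau^\alpha(1,1,0,\dots,0).$$

The slack $\tau^\alpha(\|y^j\|_\alpha,y^j)$ is complementary to $w_j$, so $\rho(w_j,s)=O(\tau^{\alpha+1})$. A point $w=(1,-v)$ as in (17) satisfies

$$\|v\|_\beta^\beta\le\frac{1+\tau^\alpha/2}{1+\tau^\alpha}\le1-\frac{\tau^\alpha}4 .$$

So $w$ is at distance at least $b\tau^\alpha$ from $\partial K^*$. Every pair in $\mathcal F(K)$ has its first component in $\partial K^*$ or its second component zero. Hence $\rho(w,s)\ge b\tau^\alpha$, and $\theta(K)\le\alpha/(\alpha+1)$.

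For the upper bound on $G$, let $t$ be small and put $t_*=t^{\alpha/(\alpha+1)}$. If $\omega=0$, then $\rho(\omega,z_0)=0$. Otherwise discard the indices with $\omega_j=0$, and renumber so that the index $0$ remains. If $\|z_0\|\le4t_*$, the pair $(\omega,0)$ shows that $\rho(\omega,z_0)\le4t_*$.

In the remaining case all $z_j$ are nonzero. Write $z_j=\gamma_j(1,y^j)$ with $\|y^j\|_\alpha=1$, and put $\tau=t/\|z_0\|\le t^{1/(\alpha+1)}$. Then $\|y^j-y^0\|=O(\tau)$. Moreover $\omega=\lambda(1,-v)$, where $\lambda\le3$ and $v$ is a convex combination of the $J(y^j)$. The map $J$ is Hölder continuous with exponent $\alpha-1$, and $\langle J(y^0)-J(y^j),y^j\rangle\le0$. Therefore

$$0\le1-\|v\|_\beta\le1-\langle v,y^0\rangle\le\max_j\langle J(y^0)-J(y^j),\,y^0-y^j\rangle=O(\tau^\alpha).$$

Let $y=J^{-1}(v)$. Since $J$ is increasing in each coordinate, every coordinate of $y$ lies between the corresponding extreme coordinates of the $y^j$. So $\|y-y^0\|=O(\tau)$. The pair

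$$\big(\lambda(1,-v/\|v\|_\beta),\ \gamma_0(\|y\|_\alpha,y)\big)$$

lies in $\mathcal F(K)$, and its distance from $(\omega,z_0)$ is $O(\tau^\alpha+\gamma_0\tau)=O(t_*)$. Thus $G=O(t_*)$. □

## 6. Conclusions

For the inverse linear semidefinite problem with adjustable objective and right-hand side, one convex program attains the best polynomial-time guarantee of the form (7), up to an absolute constant and assuming P ≠ NP. Its output is feasible for (P). It can therefore serve as the starting point of any feasible descent method, which then inherits the bound.

For products of a fixed proper semialgebraic cone defined over $\mathbb Q$, with normalized data and bounded multipliers, the best exponent is the invariant $\theta(K)$. Unless P = NP, a guarantee that is linear in the adjustment, up to polynomial factors, is available exactly for polyhedral cones.

We have not determined the best constant in (7), nor whether some cone has threshold exactly $1/2$. Algorithm 2 is a complexity result, and we make no claim about its practical speed.
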